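# A Short Proof of the Competitive Ratio for Online Submodular Knapsack Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maehara, Narita, Baba, and Kawabata reduced bidding for brand advertising to the online maximization of a monotone submodular function under a knapsack constraint. They assumed that each item costs at most an $\epsilon$ fraction of the budget and that marginal values per unit cost lie in a known interval $[L,U]$. For objectives of curvature $\kappa$, they proved that a threshold algorithm has competitive ratio $(1+\kappa+O(\epsilon))\log(Ue/L)$, where $O(\epsilon)$ is for fixed $U/L$.

We give a short, self-contained proof of this theorem. We split the value of every set into a toll and a profit, bound each part by one inequality, and add the two. For the same algorithm and the same assumptions, this gives the stronger ratio $(1+O(\epsilon))\log(Ue/L)+\kappa$.

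## 1 Introduction

**Background and Motivation** In *real-time bidding*, an advertiser with a fixed budget is offered impressions one at a time and must decide on each immediately. In *brand advertising*, repeated impressions for one user have diminishing returns. [Maehara *et al.*, 2018] modeled this effect by a monotone submodular objective and extended the online knapsack algorithm of [Zhou *et al.*, 2008] to such objectives. Their main theorem (Theorem 2 there) bounds the competitive ratio of the resulting algorithm.

Their proof bounds the ratio by a quotient of sums of marginal values, and then replaces these values by thresholds. The replacement is delicate. For accepted items the threshold is only a lower bound, and these items occur in the denominator and, with both signs, in the numerator. We show that this part of the argument can be removed.

**Contributions** This note makes two contributions, both under the assumptions of the original theorem (Section 3).

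- We prove the theorem by adding two inequalities. The first uses submodularity and curvature, but neither the budget nor the shape of the threshold. The second is an elementary property of the threshold. No quotient, dual program, or continuous relaxation is needed.

- The same proof shows that curvature adds at most $\kappa$ to the ratio, in place of $\kappa\log(Ue/L)$. An additive bound of this form was known for a fractional version of the problem, with a different algorithm [Sadeghi *et al.*, 2019]. We obtain it for indivisible items and the original algorithm.

## 2 Problem Formulation

Impressions $V=\{1,\dots,n\}$ arrive in order, and impression $j$ costs $c_j>0$. For a vector such as $c$, we write $c(S)=\sum_{j\in S}c_j$. Given a budget $B$, the problem is

$$
\text{maximize } f(X)\quad\text{subject to } c(X)\le B,\ X\subseteq V, \tag{2.1}
$$

where each impression is irrevocably taken or rejected on arrival. An algorithm has *competitive ratio* $r$ if, on every input, its output $X$ is feasible and $f(Y)\le r f(X)$ for every feasible $Y$.

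Write $f(j|S)=f(S\cup\{j\})-f(S)$. Throughout, $f(\emptyset)=0$, and $f$ is *monotone* and *submodular*. This means that $f(j|S)\ge f(j|T)\ge 0$ whenever $S\subseteq T\subseteq V\setminus\{j\}$. The function has *curvature* $\kappa\in[0,1]$ if $f(j|S)\ge(1-\kappa)f(j|\emptyset)$ whenever $j\notin S$. Logarithms are natural.

## 3 Algorithm

### 3.1 Online Knapsack Constrained Monotone Submodular Maximization Problem

First let each cost be revealed before the decision. As in [Maehara *et al.*, 2018], the algorithm knows $\epsilon\in(0,1)$ and $0<L\le U$ such that

$$
c_j\le\epsilon B\quad\text{and}\quad L\le f(j|S)/c_j\le U\qquad(j\in V,\ S\subseteq V\setminus\{j\}). \tag{3.1}
$$

Their threshold function is

$$
\Psi(z)=(Ue/L)^{z/(1-\epsilon)}(L/e)=Le^{az-1},\qquad\text{where } a=\frac{\log(Ue/L)}{1-\epsilon}\ge 1. \tag{3.2}
$$

It is strictly increasing, with $\Psi(1/a)=L$ and $\Psi(1-\epsilon)=U$.

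> **Algorithm 1** [Maehara *et al.*, 2018]
>
> 1. Start with $X=\emptyset$.
> 2. When $j$ arrives, add it to $X$ if $f(j|X)\ge c_j\Psi(c(X)/B)$.
> 3. After the last arrival, output $X$.

**Theorem 1.** *Let $f$ be monotone submodular with $f(\emptyset)=0$ and curvature $\kappa$. Under (3.1), Algorithm 1 has competitive ratio $ae^{a\epsilon}+\kappa$.*

*Proof.* Choose the unit of money so that $B=1$. Let $X$ be the output and $X_j$ the set held when $j$ arrives. Put $z_j=c(X_j)$ and $Z=c(X)$. If $j$ is taken, then $\Psi(z_j)\le U$, so $z_j\le1-\epsilon$. Hence $X$ is feasible. If $Z\le1/a$, the threshold never exceeds $L$, so $X=V$ is optimal. Assume therefore that $Z>1/a$, and let $Y$ be any feasible set.

Put $\psi=\max\{L,\Psi\}$. Give every impression, taken or not, the *toll* $q_j=c_j\psi(z_j)$, and call $\pi(S)=f(S)-q(S)$ the *profit* of a set $S$. By the acceptance rule and (3.1),

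$$
f(j|X_j)\ge q_j\ \text{ for } j\in X,\qquad f(j|X_j)<q_j\ \text{ for } j\notin X.
$$

Summing the first inequality over $X$ gives $\pi(X)\ge0$.

*Profits.* Turn $Y$ into $X$ one element at a time, first inserting $X\setminus Y$ and then deleting $Y\setminus X$. Inserting $j$ raises $f$ by at least $(1-\kappa)f(j|\emptyset)\ge(1-\kappa)f(j|X_j)\ge(1-\kappa)q_j$, so it loses at most $\kappa q_j$ of profit. Deleting $j$ leaves a superset of $X_j$, so it lowers $f$ by at most $f(j|X_j)<q_j$ and loses no profit. Thus

$$
\pi(Y)\le\pi(X)+\kappa\,q(X). \tag{3.3}
$$

*Tolls.* Since $c(Y)\le1$ and $\psi$ is nondecreasing,

$$
q(Y)\le\psi(Z)=a\int_0^Z\psi(z)\,dz\le ae^{a\epsilon}\,q(X). \tag{3.4}
$$

For the equality, $a\psi$ has integral $L$ over $[0,1/a]$ and $\psi(Z)-L$ over $[1/a,Z]$. For the last step, the intervals $[z_j,z_j+c_j)$ with $j\in X$ partition $[0,Z)$, and $\psi\le e^{a\epsilon}\psi(z_j)$ on each.

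Adding (3.3) and (3.4), and using $\pi(X)\ge0$ and $a\ge1$, we get

$$
f(Y)\le\pi(X)+(ae^{a\epsilon}+\kappa)\,q(X)\le(ae^{a\epsilon}+\kappa)f(X).\qquad\square
$$

Theorem 2 and Corollary 3 of [Maehara *et al.*, 2018] follow at once.

**Corollary 2.** *Under the hypotheses of Theorem 1, for fixed $U/L$ and $\epsilon\to0$, Algorithm 1 has competitive ratio*

$$
(1+O(\epsilon))\log(Ue/L)+\kappa\ \le\ (1+\kappa+O(\epsilon))\log(Ue/L).
$$

*In particular, it has competitive ratio $(2-L/U+O(\epsilon))\log(Ue/L)$.*

*Proof.* We have $ae^{a\epsilon}=(1+O(\epsilon))\log(Ue/L)$ and $\log(Ue/L)\ge1$. By (3.1), $f(j|S)\ge Lc_j\ge(L/U)f(j|\emptyset)$, so $\kappa=1-L/U$ is always admissible. $\square$

The original paper asks whether its ratio is tight for $\kappa\in(0,1)$. Corollary 2 shows that it is not when $U>L$ and $\epsilon\to0$, since the two bounds then differ by $\kappa\log(U/L)$.

**Remark.** The constant in $O(\epsilon)$ depends on $U/L$, as it does in equation (3.16) of the original proof. This is unavoidable for Algorithm 1. Fix $B=1$ and $\epsilon\le1/2$, and let $U/L$ be large. Take a linear $f$ and two impressions of cost $\epsilon$, with values $\epsilon L$ and $\epsilon\Psi(\epsilon)/2$ in this order. Then (3.1) holds, and only the first impression is taken. The ratio is at least $(Ue/L)^{\epsilon}/(2e)$, which outgrows every constant multiple of $\log(Ue/L)$.

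### 3.2 Bid Optimization Problem

In a second price auction the cost $c_j$ is hidden, and a bid of at least $c_j$ wins and pays $c_j$. Following [Zhou *et al.*, 2008; Maehara *et al.*, 2018], bid $f(j|X)/\Psi(c(X)/B)$, where $X$ is the set won so far. This bid wins exactly when Algorithm 1 takes $j$. Under the same assumptions, Theorem 1 and Corollary 2 therefore hold for this bidding strategy.

## 4 Related Work

**Online Knapsack Constrained Monotone Submodular Maximization** The exponential threshold and the integral in (3.4) come from the linear case [Zhou *et al.*, 2008]. Curvature was introduced by [Conforti and Cornuéjols, 1984]. To our knowledge, the only earlier proof of the submodular theorem for indivisible items is that of [Maehara *et al.*, 2018], and we keep its idea of comparing $X$ with $Y$ through $X\cup Y$.

Our change is to subtract the tolls before making this comparison. Everything the algorithm earns above its tolls is then collected in one nonnegative term, $\pi(X)$. As a result, (3.3) and one addition replace the expansions, the quotient, the three substitutions, and the appeal to monotonicity of a fraction in their equations (3.6)–(3.15). The ratio improves because the curvature loss $\kappa q(X)$ is charged to $f(X)$, whereas the original proof bounds it by $\kappa B\Psi(Z)$.

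**Fractional Version** [Sadeghi *et al.*, 2019] studied continuous objectives with diminishing returns. For the multilinear extension of $f$, their Theorem 4.2 and Remark 4.1 give the ratio $\log(Ue/L)+\kappa$ when items may be taken fractionally, so the additive form of the bound is due to them. Their analysis uses a dual program, concave conjugates, a smoothness assumption, and a limit of Frank–Wolfe steps. They do not round the fractional output, and their theorem does not cover Algorithm 1.

**Posted Prices** Splitting value into revenue and utility, here toll and profit, is a standard device in the analysis of posted prices [Kleinberg and Weinberg, 2012; Feldman *et al.*, 2015]. [Eden *et al.*, 2021] used it to simplify the analysis of online matching, and it is closely related to the online primal-dual method [Buchbinder and Naor, 2009]. [Nikolakaki *et al.*, 2020] gave an online guarantee for a submodular function minus a linear cost. It is similar in spirit to (3.3), but uses doubled costs and no curvature.

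## 5 Conclusion

For small costs and marginal efficiencies in $[L,U]$, the guarantee of Maehara, Narita, Baba, and Kawabata follows from one inequality on profits and one on tolls. Their sum gives an explicit ratio for every $\epsilon\in(0,1)$, in which curvature enters additively. We have not determined the best ratio that an arbitrary online algorithm can achieve for given $\kappa>0$ and $U/L$.
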